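\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{How Fast Rebels Lead to the Doctrine of the Mean:\\ Frustration Time in a Heterogeneous DeGroot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Yang, Qu and Yang showed that in a strongly connected DeGroot society with a common confidence level in $(0,1)$, one cycle with an odd number of rebels drives every opinion to 0.5. We study the time $T$ needed to halve the worst-case distance from 0.5, on a fixed network with individual confidence levels. We compare it with a random-walk hitting time $F$, the frustration time. On every directed network, $F/4\le T\le 224F+280T_0$, where $T_0$ is the consensus time of the same society without rebels. If $F$ is finite and $T_0/F\to0$, the worst-case distance is asymptotically a single exponential, and $F$ determines $T$ within a factor $2+o(1)$. If the confidence levels are bounded away from zero, then $T=O(F^2)$. For a fixed positive common confidence level, $T=O(F\sqrt{\log n})$ on connected unweighted undirected networks with $n$ players. Both orders are attained.
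\end{abstract}

\section{Introduction}
A model of social learning should say where opinions end up and how long they take to get there. In the model of DeGroot (1974), players repeatedly average the opinions of their neighbors, and Markov chain theory answers both questions. The limit is given by a stationary distribution, and the time is a mixing time. The second answer matters most in large societies, where a limit may be too distant ever to be observed.

Golub and Jackson (2010) asked whether a few agents of another kind can change the behavior of such a society. Cao et al. (2012) answered by introducing {\it rebels}, who move toward the opposite of their neighbors' average. Their main theorem assumes a strongly connected network and a common confidence level in $(0,1)$. It states that if some cycle carries an odd number of rebels, then all opinions tend to 0.5, an outcome they call the doctrine of the mean. They leave open the speed of convergence in a mixed population, and remark that the relevant eigenvalues may be unrelated to those of the network. They also ask about individual confidence levels.

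The limit is now well understood, because the model is an instance of averaging on signed networks (Altafini, 2013; Shi et al., 2019). There, convergence to the neutral opinion is decided by structural balance in the sense of Harary (1953); see Li et al. (2013), Hendrickx (2014), Liu et al. (2015) and Xia et al. (2016). Less is known about the time. For strongly connected digraphs, which may vary in time, Liu et al. (2015, Proposition 3) obtain the rate $1-\delta\beta^2/(4p)$. Here $\beta$ is the least positive weight, $p$ is a path length, and $\delta$ is a lower bound on the entries of certain probability vectors with $2n$ coordinates. This bound is one-sided and never certifies a time of order less than $n$. The Cheeger inequalities of Atay and Liu (2020) are two-sided, but they concern eigenvalues of undirected networks with symmetric signs. A link between a rebel and a conformist has opposite signs in its two directions.

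We give two-sided bounds on the convergence time $T$ for directed networks, with constants that depend neither on the number of players nor on the weights. Divide the society into two camps, and follow a random chain of advice until it takes a step that is inconsistent with the division. The {\it frustration time} $F$ is the longest expected duration of such a chain. Our main result, Theorem 2, bounds $T$ in terms of $F$ and the behavior of the classical DeGroot model on the same network. It implies
$$F/4\le T\le 224F+280T_0,$$
where $T_0$ is the classical consensus time. So $T$ has exactly the order of $F$ whenever the rebels' total influence is at most $1/T_0$. When $F$ is finite and much larger than $T_0$, Theorem 3 gives the whole decay profile. For positive confidence levels, Theorems 1 and 4 determine how far $T$ can exceed $F$ on directed and on undirected networks. To our knowledge these bounds are new, for signed networks as well as for rebels.

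The closest result in spirit is that the mixing time of a lazy reversible chain is a hitting time of large sets (Oliveira, 2012; Peres and Sousi, 2015). It does not apply to the two-sheeted chain that Hendrickx (2014) attaches to a signed network, since that chain is not reversible once a rebel and a conformist are linked. Our proof of Theorem 2 makes quantitative a consequence of Wielandt's theorem, which is the tool of Cao et al. (2012): squaring an eigenvector of the signed matrix, for an eigenvalue of modulus one, gives an eigenvector of the unsigned matrix. For a related transfer of regularity between positive semigroups, see Gl\"uck (2022).

Section \ref{model} sets up the model and proves two lemmas. Section \ref{results} contains the theorems and their proofs, and Section \ref{end} lists some open questions.

\section{Model Description and Preliminaries\label{model}}
Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players. The learning topology is a stochastic matrix $A$ with zero diagonal, and its digraph $\mathcal G(A)$ has an edge from $j$ to $k$ when $A_{jk}>0$. Player $j$ has a confidence level $\lambda_j\in[0,1)$ and an opinion $x_j(t)\in[0,1]$, which evolves by
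\begin{equation}\label{dyn}
x_j(t+1)=\begin{cases}\lambda_jx_j(t)+(1-\lambda_j)\sum_kA_{jk}x_k(t)&\text{for a conformist},\\
\lambda_jx_j(t)+(1-\lambda_j)\big(1-\sum_kA_{jk}x_k(t)\big)&\text{for a rebel}.\end{cases}
\end{equation}
Put $\lambda=\min_j\lambda_j$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Let $S$ be the diagonal matrix with entry $1$ for conformists and $-1$ for rebels, and set
$$B=\Lambda+(I-\Lambda)SA,\qquad P=\Lambda+(I-\Lambda)A.$$
Then $y(t)=2x(t)-{\bf 1}$ satisfies $y(t+1)=By(t)$. The stochastic matrix $P$ describes the same society without rebels, and $|B_{jk}|=P_{jk}$.

We view vectors as functions on $N$, with products and inequalities taken entrywise. We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm, which is the largest absolute row sum. The spectral radius is $\rho(\cdot)$, and $\osc g=\max g-\min g$.

\medskip
{\bf Definition 1.} {\it Let
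$$d(t)=\|B^t\|=2\max_{x(0)}\|x(t)-\tfrac12{\bf 1}\|,\qquad d_0(t)=\tfrac12\max_{j,k}\sum_l|(P^t)_{jl}-(P^t)_{kl}|.$$
The convergence time is $T=\min\{t:d(t)\le\frac12\}$ and the consensus time is $T_0=\min\{t:d_0(t)\le\frac12\}$, where $\min\emptyset=\infty$.}

\medskip
Both $d$ and $d_0$ are nonincreasing and submultiplicative, and $\osc(P^tg)\le d_0(t)\osc g$ (for $d_0$, see Levin and Peres, 2017, Chapter 4). Thus (\ref{dyn}) converges to $\frac12{\bf 1}$ from all initial opinions if and only if $T<\infty$, and then $d(t)\le2^{-\lfloor t/T\rfloor}$. If $T_0<\infty$, then $P$ has a unique stationary distribution $\nu$. We call $\nu_j$ the {\it influence} of $j$, and write $\nu(g)=\sum_j\nu_jg(j)$.

Let $X_0,X_1,\dots$ be the random walk with transition matrix $P$. Give the step $(j,k)$ the sign $s_{jk}=-1$ if $j$ is a rebel and $k\ne j$, and $s_{jk}=1$ otherwise. If $\sigma_t$ is the product of the signs of the first $t$ steps, then
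\begin{equation}\label{walk}B^tf(j)=\E_j[\sigma_tf(X_t)].\end{equation}

{\bf Definition 2.} {\it A split is a pair $(\xi,\kappa)$ with $\xi\in\{1,-1\}^N$ and $\kappa\in\{1,-1\}$. A step $(j,k)$ is frustrated if $s_{jk}\xi(j)\xi(k)\ne\kappa$. Let $\tau$ be the first $t\ge1$ for which $(X_{t-1},X_t)$ is frustrated. Put $F_\kappa=\max_{\xi,j}\E_j\tau$. The frustration time is $F=\max(F_1,F_{-1})\in[1,\infty]$.}

\medskip
The vector $\xi$ describes two camps. They keep their opinions if $\kappa=1$ and exchange them every round if $\kappa=-1$. Equivalently, $\tau$ is the first time at which $\kappa^t\sigma_t\xi(X_t)$ changes sign. If $\kappa=-1$, every step $(j,j)$ is frustrated, so $F_{-1}\le1/\lambda$.

\medskip
{\bf Lemma 1.} {\it (i) For all $t$, $d(t)\ge1-2t/F$. In particular, $T\ge F/4$.

(ii) If $F_\kappa<\infty$, then $\|f\|\le F_\kappa\|(I-\kappa B)f\|$ for every real vector $f$.}

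\medskip
{\bf Proof.} (i) Take a split attaining $F$. Fix $t\ge1$ and let $p=\min_j\Pr_j(\tau\le t)$. The Markov property gives $F\le t/p$ if $p>0$, so $p\le t/F$ in every case. On the event $\tau>t$ we have $\sigma_t\xi(X_t)=\kappa^t\xi(X_0)$. By (\ref{walk}), $|B^t\xi(j)|\ge1-2p$ for a minimizing $j$.

(ii) We may assume that $f(j)=\|f\|>0$ for some $j$. Let $\xi=1$ where $f\ge0$ and $\xi=-1$ elsewhere, and put $g=(I-\kappa B)f$. For the walk started at $j$,
$$\kappa^t\sigma_tf(X_t)+\sum_{r<t}\kappa^r\sigma_rg(X_r)$$
is a martingale with bounded increments. At time $\tau$ its first term equals $-|f(X_\tau)|\le0$. Since $\E_j\tau<\infty$, optional stopping gives $f(j)\le\|g\|\,\E_j\tau$. $\Box$

\medskip
The second lemma connects the society with rebels to the one without them.

\medskip
{\bf Lemma 2.} {\it For real vectors $f,g$ of norm at most 1, we have $(B^tf)^2\le P^t(f^2)$ and
$$|P^t(fg)-(B^tf)(B^tg)|\le\sqrt{\big(1-(B^tf)^2\big)\big(1-(B^tg)^2\big)}.$$}

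{\bf Proof.} The variables $U=\sigma_tf(X_t)$ and $V=\sigma_tg(X_t)$ lie in $[-1,1]$. The signs cancel in $U^2=f^2(X_t)$ and $UV=(fg)(X_t)$. The claims follow from $(\E U)^2\le\E U^2$ and $\operatorname{Cov}(U,V)^2\le\Var U\cdot\Var V$. $\Box$

\section{Main Results\label{results}}
We start with positive confidence levels, where Lemma 2 is not needed. We then prove the main theorem for arbitrary confidence levels and apply it to undirected networks.

\subsection{The special case with positive confidence}

{\bf Theorem 1.} {\it In the heterogeneous DeGroot model on any learning topology, suppose $\lambda>0$.

(i) We have $F/4\le T\le4(1-\lambda)F_1^2/\lambda$.

(ii) If $F<\infty$, then
$$1-\rho(B)\ge(1-o(1))\,\frac{\pi^2\lambda}{2(1-\lambda)F^2},$$
where $o(1)$ depends only on $\lambda$ and $F$, and tends to 0 as $F\to\infty$ with $\lambda$ fixed.

(iii) On the directed ring with one rebel and common confidence level $\lambda$, as $n\to\infty$, (ii) is an asymptotic equality and the upper bound in (i) is attained up to an absolute constant.}

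\medskip
{\bf Proof.} (i) The lower bound is Lemma 1(i). For the upper bound we use a standard binomial smoothing estimate (compare Peres and Sousi, 2015, Proposition 2.11). Write $p=1-\lambda$ and $B=\lambda I+pQ$, so that $\|Q\|=1$. If $K$ is binomial with parameters $t+1$ and $p$, comparing the coefficients of each power of $Q$ gives
$$(I-B)B^t=\E\left[\frac{(t+1)p-K}{(t+1)\lambda}\,Q^K\right].$$
Since $\Var K=(t+1)p\lambda$, it follows that
\begin{equation}\label{binom}\|(I-B)B^t\|\le\sqrt{\frac{1-\lambda}{\lambda(t+1)}}.\end{equation}
We may assume $F_1<\infty$. By Lemma 1(ii), $d(t)\le F_1\|(I-B)B^t\|$. This is at most $\frac12$ for $t=\lfloor4(1-\lambda)F_1^2/\lambda\rfloor$.

(ii) Let $\mu=re^{i\theta}$ be an eigenvalue of $B$ with $r=\rho(B)$ and $|\theta|\le\pi$. We may assume $1-r\le\pi^2\lambda/(2(1-\lambda)F^2)$. From $|\mu-\lambda|\le1-\lambda$ we get
\begin{equation}\label{disc}2\lambda r(1-\cos\theta)\le(1-\lambda)^2-(r-\lambda)^2\le2(1-\lambda)(1-r).\end{equation}
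It remains to bound $|\theta|$ from below.

Take an eigenvector $f$ with $f(j)=1=\|f\|$. Fix $\varepsilon\in(0,1)$ and let $m=\lceil(1+\varepsilon)F\rceil$. For the walk started at $j$, the process $Y_t=\mu^{-t}\sigma_tf(X_t)$ is a martingale with $Y_0=1$ and
$$\E|Y_m-1|^2\le r^{-2m}-1=o(1).$$
By Doob's inequality, with probability $1-o(1)$ we have $|Y_t-1|<\sin\varepsilon$, and hence $|\arg Y_t|<\varepsilon$, for all $t\le m$.

Suppose that $m|\theta|\le\pi-2\varepsilon$. On this event,
$$\sigma_te^{-im\theta/2}f(X_t)=r^te^{i(t-m/2)\theta}Y_t$$
has positive real part for all $t\le m$. Take $\kappa=1$ and let $\xi$ be the sign of the real part of $e^{-im\theta/2}f$, with zeros assigned arbitrarily. Then $\tau>m$ on the event, so $F\ge(1-o(1))m$, which is false for large $F$. Therefore $|\theta|>(\pi-2\varepsilon)/m$ for large $F$. Insert this in (\ref{disc}) and let $\varepsilon\to0$.

(iii) With $\kappa=1$, every $\xi$ frustrates an edge of the ring, and $\xi={\bf 1}$ frustrates only one. Hence $F_1=n/(1-\lambda)$, and $F=F_1$ for large $n$. The eigenvalues of $SA$ are the $n$th roots of $-1$, so
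$$\rho(B)^2=1-2\lambda(1-\lambda)\big(1-\cos(\pi/n)\big).$$
This gives asymptotic equality in (ii). The claim about (i) follows from $\rho(B)^T\le d(T)\le\frac12$. $\Box$

\medskip
Parts (ii) and (iii) parallel the extremal property of rings found by Dmitriev and Dynkin (1946) for stochastic matrices, with $F$ in place of the dimension.

To recover the theorem of Cao et al. (2012), let $H$ be the largest expected time, over starting players, until the walk completes a closed subwalk of sign $-1$. The equivalence below is known from the theory of signed networks. The bound shows that odd cycles also control the time.

\medskip
{\bf Corollary 1.} {\it Suppose $\lambda>0$. Dynamic (\ref{dyn}) converges to $\frac12{\bf 1}$ from all initial opinions if and only if every closed strongly connected group contains a cycle with an odd number of rebels. In that case $H<\infty$ and $T\le4(1-\lambda)H^2/\lambda$.}

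\medskip
{\bf Proof.} If the condition holds, the walk from any player has a positive probability of reaching and traversing such a cycle within $2n$ steps. So $H<\infty$. When $\kappa=1$, a closed walk of sign $-1$ contains a frustrated step for every $\xi$. Hence $F_1\le H$, and Theorem 1(i) applies.

If a closed strongly connected group has no such cycle, all its closed walks have sign $1$. Fix a member, and let $\xi(k)$ be the sign of any path from that member to $k$. This is well defined on the group, and with $\kappa=1$ no step inside the group is frustrated. Thus $F=T=\infty$. $\Box$

\subsection{The general case with arbitrary confidence}
On the ring, $T$ is much larger than $F$ because opinions travel in waves, and they do so without rebels too. We now show that $T$ can be much larger than $F$ only if the society without rebels keeps moving for a long time.

\medskip
{\bf Definition 3.} {\it The settling time $\Gamma(L)$ is the least integer $m\ge0$ such that $\|P^{m+a}-P^m\|\le\frac1{16}$ for all integers $0\le a\le L$. It is infinite if there is no such $m$.}

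\medskip
The function $\Gamma$ does not depend on who the rebels are.

\medskip
{\bf Theorem 2.} {\it In the heterogeneous DeGroot model with any learning topology, any set of rebels and any confidence levels in $[0,1)$,
$$F/4\le T\le224F+56\,\Gamma(8F)\le224F+280\,T_0.$$}

{\bf Proof.} The first inequality is Lemma 1(i). Each row of $P^{m+a}$ is a convex combination of rows of $P^m$, so $\|P^{m+a}-P^m\|\le2d_0(m)$. Hence $\Gamma(L)\le5T_0$ for all $L$, which gives the last inequality.

For the middle one, assume that $F$ and $m=\Gamma(8F)$ are finite. Put $L=\lfloor8F\rfloor$ and $t=2m+L$. Choose $f\in\{1,-1\}^N$ and $j\in N$ with $B^tf(j)=d(t)$, and define
$$u_r=B^rf,\qquad e_r=1-u_r^2,\qquad\omega(g)=P^mg(j),\qquad\eta=1-d(t)^2+\tfrac1{32}.$$
We shall bound $\eta$ from below.

First, if $\eta$ is small, the opinions seen from $j$ are nearly extreme throughout the rounds $m,\dots,m+L$. Indeed, for $0\le b\le L$, Lemma 2 gives $P^{m+L-b}e_{m+b}\le e_t$. The matrix $P^{m+L-b}-P^m$ annihilates constants and has norm at most $\frac1{16}$, while $\|e_{m+b}-\frac12{\bf 1}\|\le\frac12$. Therefore
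\begin{equation}\label{extreme}\omega(e_{m+b})\le e_t(j)+\tfrac1{32}=\eta.\end{equation}

Second, these opinions nearly repeat after an even number of rounds. Let $0\le a\le L/2$. Apply Lemma 2 to the pair $u_0,u_a$, once with $m$ steps and once with $m+a$ steps:
\begin{align*}
|P^m(u_0u_a)-u_mu_{m+a}|&\le\tfrac12(e_m+e_{m+a}),\\
|P^{m+a}(u_0u_a)-u_{m+a}u_{m+2a}|&\le\tfrac12(e_{m+a}+e_{m+2a}).
\end{align*}
The vectors $P^m(u_0u_a)$ and $P^{m+a}(u_0u_a)$ differ by at most $\frac1{16}$ in each entry. Hence
$$|u_{m+a}|\,|u_m-u_{m+2a}|\le\tfrac1{16}+\tfrac12e_m+e_{m+a}+\tfrac12e_{m+2a}.$$
Also $(1-|u_{m+a}|)\,|u_m-u_{m+2a}|\le2e_{m+a}$. Adding these two inequalities and using (\ref{extreme}), we obtain
\begin{equation}\label{repeat}\omega(|u_m-u_{m+2a}|)\le\tfrac1{16}+4\eta.\end{equation}

Third, the average over these rounds is small. Let $q=\lfloor4F\rfloor+1$, so that $2(q-1)\le L$, and let $v=\frac1q\sum_{a=0}^{q-1}u_{m+2a}$. Then
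$$(I-B)(I+B)v=(u_m-u_{m+2q})/q$$
has norm at most $2/q$. By Lemma 1(ii), both $(I+B)v$ and $(I-B)v$ have norm at most $2F/q\le\frac12$. Their mean is $v$, so $\|v\|\le\frac12$.

Since $|u_m|\ge1-e_m$, inequalities (\ref{extreme}) and (\ref{repeat}) now give
$$1-\eta\le\omega(|u_m|)\le\|v\|+\omega(|u_m-v|)\le\tfrac12+\tfrac1{16}+4\eta.$$
Thus $\eta\ge\frac7{80}$, that is, $1-d(t)^2\ge\frac9{160}>\frac1{20}$. It follows that $d(28t)\le(19/20)^{14}<\frac12$, and $T\le28t\le56m+224F$. $\Box$

\medskip
Theorem 2 also yields bounds in terms of static quantities. Suppose $T_0<\infty$. Let $\alpha$ be the total influence of the rebels. Let $\phi$ be the minimum, over all splits, of the sum of $\nu_jP_{jk}$ over the frustrated steps $(j,k)$. This is a directed, weighted form of the frustration index of a signed graph.

\medskip
{\bf Corollary 2.} {\it Suppose $T_0<\infty$, and read $1/0$ as $\infty$.

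(i) We have $F\ge1/(2\alpha)$. If $\alpha T_0\le1$, then $F/4\le T\le784F$.

(ii) We have $1/(8\phi)\le T\le952\,T_0/\phi$.}

\medskip
{\bf Proof.} Start the walk from $\nu$ and use a split attaining $\phi$. Then $\Pr(\tau\le t)\le t\phi$, so
$$F\ge\sum_{t\ge0}\max(1-t\phi,0)\ge1/(2\phi).$$
The split $({\bf 1},1)$ shows that $\phi\le\alpha$. With Theorem 2, this proves (i) and the lower bound in (ii).

Now let $\phi>0$ and take any split. Let $b(j)$ be the probability that a step from $j$ is frustrated, so that $\nu(b)\ge\phi$. The vector $g=\sum_{t\ge0}(P^tb-\nu(b){\bf 1})$ satisfies $(I-P)g=b-\nu(b){\bf 1}$ and $\osc g\le\sum_td_0(t)\le2T_0$. For $\tau'=\min(\tau,t)$, optional stopping gives
$$1\ge{\Pr}_j(\tau\le t)=\E_j\sum_{r<\tau'}b(X_r)=\nu(b)\,\E_j\tau'+g(j)-\E_jg(X_{\tau'}).$$
Letting $t\to\infty$ yields $F\le(1+2T_0)/\phi\le3T_0/\phi$. Apply Theorem 2 and $\phi\le1$. $\Box$

\medskip
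When $T_0$ is negligible compared with $F$, the large constants disappear. By Corollary 2(i), this is the case whenever $\alpha T_0\to0$.

\medskip
{\bf Theorem 3.} {\it Consider a sequence of societies, of arbitrary sizes, with $F<\infty$ and $T_0/F\to0$. Write $\rho=\rho(B)$. Then
$$\sup_{t\ge0}|d(t)-\rho^t|\to0,$$
and eventually $1\le(1-\rho)F\le2+o(1)$. Consequently,
$$\big(\tfrac12\ln2-o(1)\big)F\le T\le\big(\ln2+o(1)\big)F.$$}

{\bf Proof.} Let $m=\lceil\sqrt{T_0F}\,\rceil$. Then $d_0(m)\to0$, and $d(4m)\to1$ by Lemma 1(i). We first show that $B^{2m}$ is close to a matrix of rank one.

Choose $f\in\{1,-1\}^N$ and $j$ with $B^{2m}f(j)=d(2m)$, and again write $u_r=B^rf$ and $e_r=1-u_r^2$. By Lemma 2, $P^me_m(j)\le e_{2m}(j)\to0$. Since $\osc(P^me_m)\le d_0(m)$, we get $\|P^me_m\|\to0$.

Let $\psi$ be the row vector with entries $\nu_kf(k)$. For $\|g\|\le1$, Lemma 2 gives
$$|u_m\,B^mg-(\psi g){\bf 1}|\le\sqrt{e_m}+2d_0(m).$$
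Multiplying by $|u_m|$ and using $u_m^2=1-e_m$, we find
$$|B^mg-(\psi g)u_m|\le2\sqrt{e_m}+2d_0(m).$$
Apply $B^m$, and use $|B^mh|\le P^m|h|$ and Jensen's inequality. With $v=u_{2m}$, the result is
$$\|B^{2m}-v\psi\|\le2\|P^me_m\|^{1/2}+2d_0(m)\to0.$$

Put $a_t=\psi B^tv\in[-1,1]$. Since $B^{t+4m}=B^{2m}B^tB^{2m}$,
$$\varepsilon:=\sup_{t\ge0}\|B^{t+4m}-a_tv\psi\|\to0.$$
We have $\|v\psi\|=d(2m)\to1$, so the case $t=0$ gives $|a_0|\to1$. Thus $\Pi=v\psi/a_0$ is a projection of rank one with $\|\Pi\|\to1$, and $B^{t+4m}$ is within $\varepsilon$ of $c_t\Pi$, where $c_t=a_0a_t$. In particular, $d(t+4m)=|c_t|+o(1)$ uniformly in $t$.

Once $\|\Pi\|\le2$, the resolvent
$$(zI-c\Pi)^{-1}=\frac{\Pi}{z-c}+\frac{I-\Pi}{z}$$
has norm at most $5/\min(|z|,|z-c|)$. So every matrix within $\varepsilon$ of $c\Pi$ has its eigenvalues in the two closed discs of radius $5\varepsilon$ about $0$ and $c$. If $|c|>10\varepsilon$, the discs are disjoint. By continuity along the segment to $c\Pi$, the second disc then contains exactly one eigenvalue, counted with multiplicity. In either case $\big|\rho^{t+4m}-|c_t|\big|\le10\varepsilon$. This proves the first claim for times at least $4m$. At earlier times both $d(t)$ and $\rho^t$ lie between $\rho^{4m}=1-o(1)$ and $1$.

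The case $t=0$ also shows that eventually $B$ has only one eigenvalue of modulus $\rho$. It must be real, and Lemma 1(ii) applied to its eigenvector gives $1\le(1-\rho)F$. For fixed $s\in(0,\frac12)$ and $t=\lfloor sF\rfloor$, Lemma 1(i) gives $e^{-(1-\rho)t}\ge\rho^t\ge1-2s-o(1)$. Hence $\limsup(1-\rho)F\le-\ln(1-2s)/s$, and the right side tends to 2 as $s\to0$. Finally, the first claim implies $T=(1+o(1))\ln2/(1-\rho)$. $\Box$

\subsection{The case with undirected networks}
Call the topology {\it undirected} if $A_{jk}=w_{jk}/w_j$, where $w_{jk}=w_{kj}\ge0$ and $w_j=\sum_kw_{jk}$. Call it {\it unweighted} if, in addition, every $w_{jk}$ is 0 or 1. On a connected undirected topology, $P$ is reversible with $\nu_j$ proportional to $w_j/(1-\lambda_j)$. Put $\nu_*=\min_j\nu_j$.

\medskip
{\bf Theorem 4.} {\it (i) If the learning topology is connected and undirected and $\lambda>0$, then
$$F/4\le T\le\frac{7500}{\lambda}\,F\sqrt{\ln(1/\nu_*)}.$$
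If it is also unweighted and the confidence level is common, then $\nu_*\ge n^{-2}$, so $T=O(F\sqrt{\ln n}/\lambda)$.

(ii) There are an absolute constant $c>0$ and arbitrarily large connected unweighted undirected societies, with all confidence levels $\frac12$ and $F<\infty$, in which $T\ge cF\sqrt{\ln n}$ and $T\ge cF^2$.}

\medskip
{\bf Proof.} (i) Let $K=\sqrt{\ln(1/\nu_*)}/\lambda\ge\sqrt{\ln2}$. We claim that
\begin{equation}\label{regular}\|P^{t-1}(I-P)\|\le K/t\qquad(t\ge1).\end{equation}
This implies $\Gamma(L)\le16KL$, and then Theorem 2 gives $T\le224F+7168KF\le7500KF$. In continuous time, an estimate like (\ref{regular}) follows from the analyticity theorem of Liskevich and Perelmuter (1995). We give a direct proof, using entropy in the spirit of Benjamini et al. (2015).

Fix $j$ and $f$ with $\|f\|\le1$. Put $h_r(k)=(P^r)_{jk}/\nu_k$, so that $h_{r+1}=Ph_r$ by reversibility. For $0\le r<t$, put $g_r=P^{t-1-r}f$. For each such $r$,
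$$P^{t-1}(I-P)f(j)=\tfrac12\sum_{k,l}\nu_kP_{kl}\big(h_r(k)-h_r(l)\big)\big(g_r(k)-g_r(l)\big).$$
By Cauchy--Schwarz, reversibility and $(\sqrt x+\sqrt y)^2\le2(x+y)$, its absolute value is at most $\sqrt{a_rb_r}$, where
\begin{align*}
a_r&=\sum_{k,l}\nu_kP_{kl}\big(\sqrt{h_r(k)}-\sqrt{h_r(l)}\big)^2,\\
b_r&=\sum_{k,l}\nu_kh_r(k)P_{kl}\big(g_r(k)-g_r(l)\big)^2.
\end{align*}
Because $P_{kk}\ge\lambda$, every vector $g$ satisfies
\begin{equation}\label{var}\lambda\sum_lP_{kl}\big(g(k)-g(l)\big)^2\le P(g^2)(k)-(Pg(k))^2.\end{equation}
Hence $\lambda b_r\le P^{r+1}(g_r^2)(j)-P^r((Pg_r)^2)(j)$. These terms telescope, and $\lambda\sum_rb_r\le1$.

A variable $W\ge0$ with mean 1 satisfies $\E W\ln W\ge2(1-\E\sqrt W)\ge\Var\sqrt W$. By scaling, $\Var\sqrt W\le\E W\ln W-\E W\ln\E W$ for any mean. Combine this with (\ref{var}) for $g=\sqrt{h_r}$, and average over $k$ with respect to $\nu$. We get $\lambda a_r\le D_r-D_{r+1}$, where $D_r=\nu(h_r\ln h_r)\ge0$. So $\lambda\sum_ra_r\le D_0=\ln(1/\nu_j)$. Therefore
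$$t\,|P^{t-1}(I-P)f(j)|\le\sum_r\sqrt{a_rb_r}\le K,$$
which proves (\ref{regular}).

(ii) Let $\ell$ be a large integer. Below, $c$ and $C$ denote positive absolute constants. Take groups of conformists $V_0,\dots,V_{\ell^2}$ with $|V_i|=2^i$, and groups of rebels $R_0,\dots,R_\ell$ with $|R_k|=2^{k\ell}$. Put a complete bipartite graph between $V_i$ and $V_{i+1}$, between $R_k$ and $V_{k\ell}$, and, for $k<\ell$, between $R_k$ and $V_{(k+1)\ell}$. Then $\ln n\le C\ell^2$, so it suffices to prove $F\le C\ell$ and $T\ge c\ell^2$.

Call the groups $V_{k\ell}$ {\it hubs}. The group of $X_t$ is a Markov chain, and its history determines $\sigma_t$. Once the walk has moved, it is uniform within its group given that history. From a group $V_i$ that is not a hub, it moves up with probability $\frac25$ and down with probability $\frac1{10}$. From a hub $V_{k\ell}$ with $k<\ell$, it moves to each of $V_{k\ell+1}$ and $R_k$ with probability at least $\frac18$. From $R_k$ with $k<\ell$, it moves to $V_{(k+1)\ell}$ with probability at least $\frac14$. Thus the expected time to reach a hub is at most $C\ell$ from anywhere. From $V_{k\ell+1}$, the first hub reached is $V_{(k+1)\ell}$ with probability at least $\frac34$.

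We first bound $F$. From a hub $V_{k\ell}$ with $k<\ell$, the walk can reach the next hub along the conformist groups, with sign $1$, or through $R_k$, with sign $-1$. Each happens within $C\ell$ steps with probability at least $c$. From the last hub, the two-step returns through $V_{\ell^2-1}$ and through $R_\ell$ have the same properties. The two routes end uniformly in the same group and have opposite signs. So for $\kappa=1$ and any $\xi$, one of them contains a frustrated step with conditional probability at least $\frac12$. Hence $\Pr_j(\tau\le C\ell)\ge c$ for all $j$, and $F_1\le C\ell$. Also $F_{-1}\le2$.

To bound $T$ from below, we show that the sign can be read from the position and the time together. Define an auxiliary chain on groups by continuing the construction indefinitely and replacing the moves $R_k\to V_{k\ell}$ and $V_{(k+1)\ell}\to R_k$ by holding. Start both chains at $V_0$. They can be coupled until $V_{\ell^2}$ is reached or a replaced move occurs, and the latter has probability at most $2^{-\ell}$ per step.

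In the auxiliary chain, call a time {\it special} if the chain is at a hub or a rebel group. From such a group, with probability at least $c$, the chain enters some $V_{k\ell+1}$ within two steps and reaches $V_{(k+1)\ell}$ before $V_{k\ell}$. In that case none of the times $2,\dots,\ell-1$ is special. Let $a$ be the supremum, over starting groups, of the expected number of special times among $0,\dots,\ell-1$. The strong Markov property gives $a\le2+(1-c)a$, so $a\le C$. The number $O_t$ of special times before $t$ therefore satisfies $\E O_t\le C(1+t/\ell)$.

Give $V_i$ height $i$ and $R_k$ height $k\ell$. Let $Z_t$ be the height at time $t$, and let $J_t$ count the moves out of rebel groups up to that time. The increments of $Z_t-\ell J_t$ lie in $\{-1,0,1\}$, and their conditional mean is $0.3$ except at special times. Hence
$$\E|Z_t-\ell J_t-0.3t|\le\sqrt t+2\E O_t,\qquad\max_{r\le t}Z_r\le t+\ell O_t.$$
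Take $t=\lfloor\varepsilon\ell^2\rfloor$, with $\varepsilon$ a small absolute constant and $\ell$ large. By Markov's inequality, with probability at least $\frac78$ the coupling lasts until time $t$ and $|Z_t-\ell J_t-0.3t|<\ell/2$.

For a player of height $z$, let $f=(-1)^b$, where $b$ is an integer nearest to $(z-0.3t)/\ell$. On the event above, $f(X_t)=(-1)^{J_t}=\sigma_t$. By (\ref{walk}), $d(t)\ge\frac34$, and so $T>\varepsilon\ell^2$. $\Box$

\subsection{Further discussions}
Although $F$ is a maximum over exponentially many splits, two matrix inversions determine it within a constant factor. Suppose $F<\infty$ and let $G=\max_\kappa\|(I-\kappa B)^{-1}\|$. Then
$$G\le F\le16G.$$
The first inequality is Lemma 1(ii). For the second, take $t=\lfloor F/4\rfloor$. The proof of Lemma 1(i) gives a split and a player $j$ with $\xi(j)\,(\kappa B)^r\xi(j)\ge\frac12$ for all $0\le r\le t$. The sum of these terms is at least $F/8$. It is at most $2G$, because $\sum_{r\le t}(\kappa B)^r=(I-\kappa B)^{-1}(I-(\kappa B)^{t+1})$.

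The proofs of Theorem 1(i)--(ii), Theorems 2 and 3, and Theorem 4(i) never use the fact that a rebel opposes all of her neighbors. They remain valid when each off-diagonal entry of $P$ is given an arbitrary sign. They therefore apply to the discrete-time Altafini model on a fixed network, with no symmetry assumption on the signs.

\section{Conclusions\label{end}}
The odd-cycle condition tells whether rebels lead a society to the doctrine of the mean, and the frustration time measures how long they need. It gives the exact order of the convergence time whenever $T_0=O(F)$. Outside that regime, with confidence levels bounded away from zero, the time can be as large as order $F^2$ and no larger. On connected unweighted undirected networks with a fixed positive common confidence level, the ratio $T/F$ can be as large as order $\sqrt{\log n}$ and no larger.

Several questions remain. We have not optimized the constants in Theorems 2 and 4. The upper bound of Theorem 2 is infinite when $P$ has a periodic closed group, a case that calls for splits with longer periods. Our proofs also rely on a fixed network, and it would be interesting to find comparable two-sided bounds when the network or the confidence levels change over time.

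\end{document}
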